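\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cC}{\mathcal C}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\hrho}{\hat\rho}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark (#1).}}

\title{Estimating a Finite Set of Bandit Models\\ Takes Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent facing a sequence of related tasks can profit from its experience by building models of the tasks it may meet. For multi-armed bandits drawn from $m$ unknown models, this can be done efficiently from three pulls per arm when the mean vectors are linearly independent and well conditioned. We determine the cost of removing this assumption. The goal is to output a weighted set of models, of any size, that reproduces the distribution of the rewards up to $\eps$ in total variation. For $K$ Bernoulli arms pulled twice per episode, we give an algorithm that runs in time $(mK/\eps)^{O(\log m)}$, and we prove that the exponent is optimal up to a constant under the randomized exponential time hypothesis. The problem is also NP-hard. The same results hold for Gaussian arms, with a loss of $\log\log m$ in the exponent of the lower bound. In particular, proper learning of mixtures of spherical Gaussians is NP-hard, even from well-specified samples and with no limit on the number of components in the output.
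\end{abstract}

\section{Introduction}

An agent that meets many related tasks should become better at them over time. The most direct way to achieve this is to summarize the past in a set of models and to hand that set to a learner able to exploit it. \citet{azar} formalized this scheme for the multi-armed bandit. In their \textit{sequential transfer} setting, each task is one of $m$ unknown bandit problems with $K$ arms, and its identity is never revealed. Their algorithm \textit{tUCB} pulls every arm at least three times per task, estimates the models with the robust tensor power method (\textit{RTP}) of \citet{anandkumar}, and passes the estimates to a model-based variant of \textit{UCB}.

The estimation step requires the mean vectors of the models to be linearly independent. This fails in ordinary situations, for instance when a website has more types of users than advertisements, or when one type lies halfway between two others. The models may then be impossible to identify from a few pulls per arm. A natural goal remains, which is to find \textit{some} set of models that generates the same rewards. Polynomially many tasks always suffice to find such a set by exhaustive search, so the question is computational. It is the problem that tensor methods, EM and maximum likelihood all try to solve. For Gaussian arms it is the problem of fitting a mixture of spherical Gaussians to samples from such a mixture. There the best bound we know has exponent $\log^2 m$ \citep{dk20}, and \citet{dk24} point out that no formal evidence of hardness was available for learning this family.

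In this paper we show that the complexity of the problem is quasi-polynomial. We first introduce \textit{orthant elimination} (\textit{OE}), which needs two pulls per arm and no assumption on the mean vectors, and which returns a list containing an approximation of every frequent model (Sec.~\ref{ss:list}). Fitting weights on the list solves the problem in time $(mK/\eps)^{O(\log m)}$ (Sec.~\ref{ss:fit}). We then construct sets of models that encode a solution of a constraint satisfaction problem, although their rewards can be simulated without knowing any solution (Sec.~\ref{ss:construction}). It follows that the problem is NP-hard. Under the randomized exponential time hypothesis, it also follows that the exponent $\log m$ is optimal for Bernoulli arms, and optimal up to $\log\log m$ for Gaussian arms (Sec.~\ref{ss:lower}). The proofs are in Secs.~\ref{app:upper} and~\ref{app:lower}, and Sec.~\ref{app:related} discusses related work.

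\section{Preliminaries}

A model $\theta$ assigns a reward distribution to each of $K$ arms, and $\mu(\theta)\in\R^K$ is its vector of means. At each episode a hidden model is drawn from a distribution $\rho$ over a set $\Theta$ of at most $m$ models, where $m\ge2$. Given the model, all the pulls are independent. We speak of \textit{Bernoulli arms} when the rewards are in $\{0,1\}$ and of \textit{Gaussian arms} when they are normal with variance one. In these two cases we identify a model with its mean vector, which lies in $[0,1]^K$ or in $\R^K$.

In each episode every arm is pulled $r$ times. We denote by $P^r_\rho$ the law of the resulting $K\times r$ table of rewards. For Gaussian arms, $P^1_\rho$ is an arbitrary mixture of $m$ Gaussians with identity covariance.

\begin{definition}\label{d:est}
An \textup{estimator} receives $K$, $m$, $\eps\in(0,1/2)$ and independent tables drawn from $P^r_\rho$. It outputs a distribution $\hrho$, written as a finite list of models and weights. For every $\rho$ with at most $m$ models, it must achieve $\TV(P^r_{\hrho},P^r_\rho)\le\eps$ with probability at least $2/3$.
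\end{definition}

The output may contain more than $m$ models. Our algorithm uses this freedom, and our lower bounds hold in spite of it. The criterion has a direct meaning for transfer. An $n$-step policy that pulls each arm at most $r$ times can be replayed on the table. With Bernoulli arms, the best such policy for $\hrho$ is therefore within $2n\eps$ of the best one for $\rho$.

The \textit{randomized exponential time hypothesis} (rETH) states that, for some $c>0$, no bounded-error algorithm solves 3-SAT on $v$ variables in time $O(2^{cv})$. By \citet{ipz}, it implies the same statement for 3-colorability of graphs with $v$ vertices, with another constant $c_0>0$. Our upper bounds count arithmetic operations, and their proofs leave room for rounding errors. Our lower bounds concern randomized Turing machines, which read Gaussian rewards to finite precision. We write $\log$ for the logarithm in base two.

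\section{Model Estimation without Linear Independence}\label{s:upper}

\subsection{The Orthant Elimination Algorithm}

In this subsection and the next, the rewards have arbitrary distributions on $[0,1]$. Let $d=\lfloor2\log m\rfloor+1$. For a set $A$ of $d$ arms and thresholds $c\in[0,1]^A$, define
\[
\phi_{A,c}(y)=\Big(\prod_{i\in S}(y_i-c_i)\Big)_{S\subseteq A}\in\R^{2^d}.
\]
Let $Y,Y'\in[0,1]^K$ be the results of the first and second pulls of the arms in one episode. Since $\phi_{A,c}$ is multilinear and the pulls are conditionally independent,
\begin{equation}\label{e:moment}
M_{A,c}:=\E\big[\phi_{A,c}(Y)\phi_{A,c}(Y')^{\mathsf T}\big]=\sum_{\theta}\rho(\theta)\,\phi_{A,c}(\mu(\theta))\,\phi_{A,c}(\mu(\theta))^{\mathsf T}.
\end{equation}
This matrix has rank at most $m$.

We say that $y$ lies in the \textit{orthant} $(A,c,\sigma)$, where $\sigma\in\{-1,1\}^A$, if $\sigma_i(y_i-c_i)>0$ for all $i\in A$. The coordinate $S$ of $\phi_{A,c}(y)$ then has sign $\sigma^S=\prod_{i\in S}\sigma_i$. These sign patterns are the rows of a Hadamard matrix of order $2^d$. By a theorem of \citet{forster}, a subspace of dimension $m<2^{d/2}$ cannot realize all of them. Thus, for every $A$ and $c$, the range of $M_{A,c}$ certifies that at least one orthant contains no model. \textit{OE} (Fig.~\ref{f:oe}) finds such an orthant for every $A$ and every $c$ on a grid, and then lists the grid cells that are left.

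\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.94\linewidth}\small
\begin{algorithmic}
\REQUIRE number of models $m$, accuracy $\alpha$, two pulls per arm from each of $J$ episodes
\STATE Draw $u$ uniformly in $(0,\alpha)$ and set $\cC=(u+\alpha\mathbb Z)\cap(0,1)$
\STATE Let $G$ be the set of midpoints of the intervals into which $\cC$ cuts $[0,1]$
\FOR{every set $A$ of $d$ arms and every $c\in\cC^A$}
\STATE Compute the symmetrized empirical estimate $\widehat M_{A,c}$ of $M_{A,c}$
\STATE Let $U_{A,c}$ be the span of its $m$ leading eigenvectors
\STATE Find, by linear programming, $\sigma$ such that no $z\in U_{A,c}$ has $\sigma^Sz_S\ge1$ for all $S\subseteq A$
\STATE Mark the orthant $(A,c,\sigma)$ as forbidden
\ENDFOR
\STATE Let $\cL_0$ contain the empty vector
\FOR{$k=1,\dots,K$}
\STATE Let $\cL_k$ be the set of $y\in\cL_{k-1}\times G$ that lie in no forbidden orthant with $A\subseteq\{1,\dots,k\}$
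\ENDFOR
\RETURN $\cL=\cL_K$
\end{algorithmic}
\end{minipage}}
\caption{The \textit{OE} algorithm.}\label{f:oe}
\end{figure}

\subsection{Sample Complexity of \textit{OE}}\label{ss:list}

Each test removes only one orthant out of $2^d$. Together, however, the tests bound the VC dimension of the surviving cells, and this makes the list short.

\begin{theorem}\label{t:list}
Let $\alpha,w\in(0,1)$. With $w^{-2}(mK/\alpha)^{O(\log m)}$ episodes and operations, \textit{OE} returns a list of size
\[
|\cL|\le(3K/\alpha)^{2\log m}.
\]
With probability at least $0.9$, every model with $\rho(\theta)\ge w$ satisfies $\min_{y\in\cL}\|y-\mu(\theta)\|_\infty\le\alpha$.
\end{theorem}

\rem{comparison to \textit{RTP}} The guarantee of \citet{azar} for \textit{RTP} needs three pulls per arm and linear independence, hence $m\le K$. It also depends on the smallest nonzero eigenvalue and on the eigengaps of the second moment matrix. Thm.~\ref{t:list} needs two pulls and involves none of these quantities. Since each matrix $M_{A,c}$ concerns only $d$ arms, the theorem even holds with episodes of $2d=O(\log m)$ steps, by using separate episodes for separate sets $A$. The price is a quasi-polynomial cost and the presence of spurious models in the list.

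\subsection{Estimation of the Task Distribution}\label{ss:fit}

Once the list is fixed, the log-likelihood is concave in the weights. Maximizing it gives an estimator.

\begin{theorem}\label{t:upper}
For Bernoulli arms and any $r\ge2$, there is an estimator that uses $(mKr/\eps)^{O(\log m)}$ episodes and operations. For Gaussian arms and any $r\ge1$, there is an estimator that uses $\poly(K)\,(mr/\eps)^{O(\log m)}$ episodes and operations.
\end{theorem}

\rem{comparison with earlier bounds} There is no condition on the weights, on the separation of the models, or on the size of the Gaussian means. For Gaussian mixtures, Thm.~\ref{t:upper} improves the bound $\poly(K)(m/\eps)^{O(\log^2m)}$ of \citet{dk20}, whose output is also a mixture with quasi-polynomially many components. Their method uses moments of order $\log m$ in each coordinate, which two pulls of a Bernoulli arm do not provide.

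\section{Hardness of Model Estimation}\label{s:lower}

We now show that the quasi-polynomial cost is necessary. A reduction faces the following difficulty. It must feed the estimator with samples from a true mixture, so it seems to need the very models that it wants the estimator to find. Moreover, the estimator may draw many more than $1/\eps^2$ samples, and so observe moments of higher order than those it has to match. We resolve both issues with models whose moments, up to any prescribed order $t$, do not depend on the solution they encode. At the same time, matching the moments of order four already forces the output to contain a solution.

\subsection{The Construction}\label{ss:construction}

A \textit{constraint problem} $\Psi$ has $D\ge2$ variables with values in $\{0,\dots,N-1\}$, where $N\ge2$, and a nonempty set $R_{ij}$ of allowed pairs for every $i<j$. A solution is a vector $s$ with $(s_i,s_j)\in R_{ij}$ for all $i<j$. Fix integers $t\ge1$ and $W\ge W_0$, where
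\begin{equation}\label{e:param}
H=6tN^3,\qquad W_0=(10rDH)^5,\qquad\text{and set}\quad\delta=W^{-2},\qquad\eps=W^{-40}.
\end{equation}

\textit{Hiding a solution.} Let $\nu$ be the law of a vector $x\in\mathbb Z^D$ with independent coordinates, each a sum of $2t+1$ independent uniform variables on $\{0,\dots,N^2-1\}$. For a solution $s$, let $\nu_s$ be $\nu$ conditioned on $x\equiv s\pmod{N^2}$. Any single point in the support of $\nu_s$ reveals $s$. Yet $\nu_s$ and $\nu$ have the same moments up to order $2t$ (Lem.~\ref{l:hide}).

\textit{Expressing the constraints.} We use the linear forms $\ell(x)=x_i$ and $\ell(x)=x_i+Nx_j$ for $i<j$. They take values in $[0,H]$ on the support of $\nu$. Let $V_\ell$ be the set of integers in $[0,H]$ whose residue modulo $N^2$ belongs to $\{0,\dots,N-1\}$ in the first case, and to $\{a+Nb:(a,b)\in R_{ij}\}$ in the second. Let $\cQ$ contain, for every form $\ell$, the polynomials
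\begin{equation}\label{e:quad}
(\ell-\min V_\ell)(\max V_\ell-\ell)\qquad\text{and}\qquad(\ell-a)(\ell-b)\quad\text{for consecutive }a<b\text{ in }V_\ell.
\end{equation}
They are all nonnegative at $x$ exactly when $\ell(x)\in V_\ell$ for every $\ell$. In particular they are nonnegative on the support of $\nu_s$.

\textit{The models.} Each point $x$ in the support of $\nu_s$ defines a model.
\begin{itemize}
\item With Bernoulli arms, there are two arms of mean $\delta x_i$ for each $i$, and one arm of mean $\delta q(x)$ for each $q\in\cQ$.
\item With Gaussian arms, there is one arm of mean $\delta x_i$ for each $i$, and one arm of mean $\pm\delta\sqrt{q(x)}$ for each $q\in\cQ$. The signs are independent and uniform, and they are part of the model.
\end{itemize}
In the estimator's output, the inequality $q\ge0$ will be enforced by the fact that a probability, or a square, cannot be negative. Since $|\cQ|\le2D^2H$, the number of arms is $K\le3D^2H\le W$. Finally, Carath\'eodory's theorem lets us keep only
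\begin{equation}\label{e:mt}
m_t=\binom{D+2t}{2t}\quad\text{(Bernoulli)},\qquad m_t=\binom{K+t}{t}\quad\text{(Gaussian)}
\end{equation}
of these models without changing the moments of order at most $t$ of the mean vector. In the Bernoulli case $m_t$ does not depend on $N$, which is what makes the lower bound tight.

\subsection{Analysis of the Reduction}

From now on, $r\ge2$ for Bernoulli arms and $r\ge1$ for Gaussian arms.

\begin{theorem}\label{t:red}
There is a universal constant $C$ with the following property. Suppose that an estimator, on the input $(K,m,\eps)$ defined above with $m\ge m_t$, uses at most $W^t$ episodes and time $T$. Then one call to it yields a randomized algorithm that runs in time $(W^t+T)^C$ and, whenever $\Psi$ has a solution, finds one with probability at least $1/2$.
\end{theorem}

\subsection{Lower Bounds}\label{ss:lower}

Different choices of $D$, $N$, $t$ and $W$ give our main result.

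\begin{theorem}\label{t:lower}
Fix $r$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}=\mathrm{RP}$, no estimator runs in time $\poly(m,K,1/\eps)$, for either type of arms.
\end{enumerate}
Under rETH the following also hold.
\begin{enumerate}
\item[(b)] There are constants $c>0$ and $m_0$ such that, for every fixed $m\ge m_0$, no estimator for Bernoulli arms runs in time $O\big((K/\eps)^{c\log m}\big)$.
\item[(c)] There is a constant $c>0$ such that no estimator for Gaussian arms runs in time $(mK/\eps)^{c\log m/\log\log m}$ for all large $m$.
\item[(d)] For every $a$ there is $b>0$ such that no estimator that uses at most $(mK/\eps)^a$ episodes runs in time $O\big(2^{(mK/\eps)^b}\big)$, for either type of arms.
\end{enumerate}
\end{theorem}

Under rETH, Thms.~\ref{t:upper} and~\ref{t:lower}(b) show that the complexity for Bernoulli arms is $(K/\eps)^{\Theta(\log m)}$.

\rem{episodes against time} With unlimited computation, polynomially many episodes suffice. For Bernoulli arms one can run a tournament over a grid of parameters, and for Gaussian mixtures see \citet{ashtiani}. Part (d) shows that any such estimator needs time exponential in a power of $mK/\eps$. Thm.~\ref{t:upper} shows that quasi-polynomially many episodes bring the time down to quasi-polynomial. Additional tasks therefore have a large computational value even when they are statistically redundant.

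\rem{the role of linear independence} Linear independence alone does not remove the hardness. Add $m$ arms, and give the $j$-th model a mean $\kappa>0$ on the $j$-th new arm and zero on the other new arms. The mean vectors become linearly independent, while for small enough $\kappa$ the new arms can be simulated as if $\kappa=0$. Some dependence on the conditioning of the models, as in the analysis of \textit{RTP}, is thus unavoidable.

\rem{longer and adaptive episodes} The proof of Thm.~\ref{t:lower} also applies when $r$ is a fixed polynomial in $K$, with constants depending on its degree. Any adaptive episode of $r$ steps can be replayed on a table, so adaptivity does not help at such lengths.

\rem{prediction} The hardness comes from the requirement to output models. In our Bernoulli instances a table contains more than $40$ ones with probability at most $W^{-41}$, so the empirical distribution of polynomially many tables is already $\eps$-accurate. Our Gaussian instances have means in the unit ball, where \citet{dk24} estimate the density in polynomial time. On these instances the rewards are easy to predict, although it is hard to find any set of models that explains them.

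\section{Conclusions and Open Questions}

We studied the step on which model-based sequential transfer rests, the estimation of a set of models from a few pulls per arm. With no assumption on the models, two pulls and time $(mK/\eps)^{O(\log m)}$ are sufficient, and under rETH this is optimal for Bernoulli arms. Unless $\mathrm{NP}=\mathrm{RP}$, no method that returns a set of models is efficient on all well-specified instances, however many extra models it uses. This covers tensor decomposition, EM and maximum likelihood. Several questions remain open.

\textit{The Gaussian exponent.} It lies between $\log m/\log\log m$ and $\log m$. The loss comes from the random signs, which make $m_t$ depend on the number of constraints.

\textit{Size and accuracy of the output.} Our estimator returns quasi-polynomially many models, and we do not know whether $m$ or $\poly(m)$ models can be returned at the same cost. Our lower bounds use an inverse polynomial $\eps$, and the case of a constant $\eps$ may be easier.

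\textit{Identification and transfer.} \citet{azar} ask how a learner should balance the identification of the models against the use of what it already knows. Our results concern the first activity and give no lower bound on the regret of efficient algorithms. They suggest that an efficient method for arbitrary sets of models should transfer something other than an explicit set of models.

\appendix

\section{Table of Notation}

\begin{center}\small
\begin{tabular}{|c|l|}
\hline
\textit{Symbol}&\textit{Meaning}\\\hline
$K,\ m,\ r$&Numbers of arms, models, and pulls per arm in an episode\\
$\rho,\ \hrho,\ P^r_\rho$&Task distribution, its estimate, and the law of a table\\
$\alpha,\ w,\ d$&Accuracy, weight threshold, and size of the sets of arms in \textit{OE}\\
$\cC,\ \cL$&Thresholds and output list of \textit{OE}\\
$\Psi,\ D,\ N$&Constraint problem, its number of variables, and its domain size\\
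$t,\ W,\ \delta$&Order of the hidden moments, size parameter, and scale of the means\\
$\nu,\ \nu_s$&Reference law of $x$, and its conditioning on a solution $s$\\
$\cQ$&Quadratic polynomials that express the constraints\\
\hline
\end{tabular}
\end{center}

\section{Proofs of Section~\ref{s:upper}}\label{app:upper}

We use two published results.

\begin{lemma}[\citealp{forster}]\label{l:forster}
Let $\Sigma\in\{-1,1\}^{p\times p}$ have operator norm $\|\Sigma\|$. Every real matrix $Z$ with $\Sigma_{ij}Z_{ij}>0$ for all $i,j$ has rank at least $p/\|\Sigma\|$.
\end{lemma}

\begin{lemma}[\citealp{sauer}]\label{l:sauer}
If no projection of $\mathcal F\subseteq\{0,1\}^p$ on $d$ coordinates equals $\{0,1\}^d$, then $|\mathcal F|\le\sum_{j<d}\binom pj\le(p+1)^{d-1}$.
\end{lemma}

The next two lemmas analyze \textit{OE}.

\begin{lemma}\label{l:size}
For any data, \textit{OE} finds an orthant to forbid for every $(A,c)$, and $|\cL_k|\le(3K/\alpha)^{2\log m}$ for all $k$.
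\end{lemma}

\begin{lemma}\label{l:survive}
For a suitable $J=w^{-2}(mK/\alpha)^{O(\log m)}$, with probability at least $0.9$ every model with $\rho(\theta)\ge w$ is within $\alpha$ of $\cL$ in the maximum norm.
\end{lemma}

The last two lemmas treat unbounded Gaussian rewards and the choice of the weights.

\begin{lemma}\label{l:gauss}
Let $\eta,w\in(0,1)$. For Gaussian arms pulled once per episode, $\poly(K)(m/(\eta w))^{O(\log m)}$ episodes and operations suffice to compute a list of $(m/(\eta w))^{O(\log m)}$ vectors such that, with probability at least $0.8$, every model with $\rho(\theta)\ge w$ is within Euclidean distance $\eta$ of the list.
\end{lemma}

\begin{lemma}\label{l:fit}
Let $p_1,\dots,p_L$ be positive densities, and let $P$ be within $\eta\le1/2$ in total variation of one of their mixtures. Set $b=\ln(L/\eta)$. With $\poly(L/\eta)$ samples from $P$, operations and evaluations of the densities, one can compute a mixture that is within $2\eta+\sqrt{(2+2b)\eta}$ of $P$ with probability at least $0.9$.
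\end{lemma}

\begin{proof}[Proof of Lem.~\ref{l:size}]
The matrix $\Sigma=(\sigma^S)_{\sigma,S}$ has order $2^d$ and orthogonal rows, so $\|\Sigma\|=2^{d/2}$. Suppose that the linear programs were feasible for all $\sigma$. Their solutions would be the rows of a matrix of rank at most $m$ with sign pattern $\Sigma$. Lem.~\ref{l:forster} would give $m\ge2^{d/2}$, contrary to the choice of $d$.

Encode $y\in\cL_k$ by the bits $\mathbf 1\{y_i>c\}$, for $i\le k$ and $c\in\cC$. This encoding is injective. Consider any $d$ of these bits. If two of them concern the same arm, then one implies the other, and some pattern is missing. Otherwise they correspond to a pair $(A,c)$, and the pattern of the forbidden orthant is missing. Since $|\cC|\le2/\alpha$ and $d-1\le2\log m$, Lem.~\ref{l:sauer} gives $|\cL_k|\le(k|\cC|+1)^{d-1}\le(3K/\alpha)^{2\log m}$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{l:survive}]
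Let $\gamma=\alpha/(40mK)$ and $\xi=w\gamma^{2d}/8$. A fixed number is within $\gamma$ of $\cC$ with probability at most $2\gamma/\alpha$. Hence, with probability at least $0.95$,
\begin{equation}\label{e:margin}
|\mu_i(\theta)-c|\ge\gamma\qquad\text{for all }i,\ \theta\text{ and }c\in\cC.
\end{equation}
Each entry of $\widehat M_{A,c}$ is an average of $J$ independent variables in $[-1,1]$, and there are at most $(4K|\cC|)^d$ entries in all. Take $J\ge2\cdot4^d\xi^{-2}\ln\big(40(8K/\alpha)^d\big)$. By Hoeffding's inequality, with probability at least $0.95$ all the entries have error at most $\xi/2^d$, so that $\|\widehat M_{A,c}-M_{A,c}\|\le\xi$ for all $(A,c)$. Assume that both events hold.

Fix $(A,c)$ and a model with $\rho(\theta)\ge w$, and write $\phi=\phi_{A,c}(\mu(\theta))$. Since $M_{A,c}$ has rank at most $m$, Weyl's inequality bounds the $(m+1)$-th eigenvalue of $\widehat M_{A,c}$ by $\xi$. For a unit vector $e$ orthogonal to $U_{A,c}$, Eq.~\ref{e:moment} then gives
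\[
w\langle e,\phi\rangle^2\le e^{\mathsf T}M_{A,c}\,e\le e^{\mathsf T}\widehat M_{A,c}\,e+\xi\le2\xi.
\]
Thus $\phi$ is within $\gamma^d/2$ of its projection on $U_{A,c}$. By Eq.~\ref{e:margin}, every coordinate of $\phi$ has absolute value at least $\gamma^d$, so the projection has the same strict signs as $\phi$. A positive multiple of it solves the linear program of the orthant that contains $\mu(\theta)$, and this orthant is not forbidden.

Replace each $\mu_i(\theta)$ by the midpoint of its interval. The resulting vector is within $\alpha$ of $\mu(\theta)$ and lies in the same orthants, so it belongs to $\cL$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:list}]
By Lems.~\ref{l:size} and~\ref{l:survive}, only the running time remains to be checked. There are at most $(2K/\alpha)^d$ pairs $(A,c)$. Each requires one pass over the data, one eigendecomposition and at most $2^d$ linear programs, all in dimension at most $2^d\le2m^2$. The proofs above only use that $U_{A,c}$ has dimension $m$ and passes at distance less than $\gamma^d$ from each $\phi$, so a rational approximation of it is enough. Building $\cL_k$ takes $|\cL_{k-1}|\,|G|$ checks against each forbidden orthant.
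\end{proof}

\begin{proof}[Proof of Lem.~\ref{l:gauss}]
Call a model \textit{heavy} if $\rho(\theta)\ge w$. Each of the three steps uses fresh episodes.

\textit{Step 1: reduction to $m$ arms.} If $K\le m$, let $E=\R^K$. Otherwise we use a spectral projection, as in \citet{vw}. Stack $J_0$ reward vectors as the rows of a matrix $B+Z$, where $B$ contains the means and has rank at most $m$, and $Z$ is an independent standard Gaussian matrix. Let $E$ be the span of the $m$ leading right singular vectors of $B+Z$. Let $\Pi$ be the projector on the column space of $B$, so that $\E\|\Pi Z\|_F^2\le mK$. Set $\zeta=w\eta^2/32$. For $J_0=\poly(K,m,1/\zeta)$, with probability at least $0.95$ we have
\[
\|Z^{\mathsf T}Z/J_0-I\|\le\zeta/2,\qquad\|\Pi Z\|^2\le\zeta J_0/4,
\]
and every heavy model occurs at least $wJ_0/2$ times. The $(m+1)$-th singular value of $B+Z$ is at most $\|Z\|$. Hence, for a unit vector $e\perp E$,
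\[
J_0(1+\tfrac\zeta2)\ge\|Be\|^2+2\langle Be,\Pi Ze\rangle+\|Ze\|^2\ge\tfrac12\|Be\|^2-2\|\Pi Z\|^2+J_0(1-\tfrac\zeta2).
\]
So $\|Be\|^2\le3\zeta J_0$, and every heavy model has $\langle\mu(\theta),e\rangle^2\le6\zeta/w\le\eta^2/4$. It is therefore within $\eta/2$ of $E$.

In an orthonormal basis of $E$, a projected reward vector is $Y\sim\mathcal N(a(\theta),I)$, in dimension at most $m$. If we draw an independent $Z'\sim\mathcal N(0,I)$, then $Y+Z'$ and $Y-Z'$ are independent given $\theta$, with law $\mathcal N(a(\theta),2I)$. We treat them as two pulls of at most $m$ new arms.

\textit{Step 2: reduction to bounded rewards.} Observe one pull of each new arm in $J_1=O(w^{-1}\log m)$ episodes. With probability at least $0.95$, for every heavy model and every $i$, one of the values observed on arm $i$ is within $1$ of $a_i(\theta)$. Let $\psi_i$ be the empirical distribution function of these values, and let $h_i(a)$ be the expectation of $\psi_i$ under $\mathcal N(a,2)$. The function $h_i$ is an explicit increasing bijection from $\R$ to $(0,1)$. The density of $\mathcal N(0,2)$ exceeds $1/10$ on $[-2,2]$, so $h_i'\ge1/(10J_1)$ on $[a_i(\theta)-1,a_i(\theta)+1]$ for every heavy model.

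\textit{Step 3: the list.} Apply $\psi_i$ to the rewards of arm $i$. This gives rewards in $[0,1]$ with means $h_i(a_i(\theta))$. Run \textit{OE} with $\alpha=\eta/(40mJ_1)$, and apply $h_i^{-1}$ to the $i$-th coordinate of each vector in the list. With probability at least $0.9$, each heavy $a(\theta)$ is then approximated within $10J_1\alpha=\eta/(4m)$ in every coordinate. Viewing the vectors as points of $E$, the total error is at most $\eta/2+\eta/4$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{l:fit}]
Let $\Delta$ be the set of probability vectors whose entries are all at least $\eta/L$, and write $p_a=\sum_la_lp_l$. Mixing the given mixture with the uniform one shows that $\TV(P,p_{a^*})\le2\eta$ for some $a^*\in\Delta$. For $a\in\Delta$, the function $f_a=\ln(p_a/\sum_lp_l)$ takes values in $[-b,0]$. At every point it is concave in $a$, and $(L/\eta)$-Lipschitz in $a$ for the maximum norm.

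By Hoeffding's inequality and a grid on $\Delta$, with $\poly(L/\eta)$ samples the empirical mean of $f_a$ is within $\eta$ of $\E_Pf_a$ for all $a\in\Delta$, with probability at least $0.9$. Let $\hat a$ maximize the empirical mean up to $\eta$, which is a convex optimization problem. Then $\E_P(f_{a^*}-f_{\hat a})\le3\eta$. Since $|f_{a^*}-f_{\hat a}|\le b$,
\[
\mathrm{KL}(p_{a^*}\,\|\,p_{\hat a})=\E_{p_{a^*}}(f_{a^*}-f_{\hat a})\le3\eta+2b\,\TV(P,p_{a^*})\le(3+4b)\eta.
\]
Pinsker's inequality and the triangle inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:upper}]
Let $C'$ be a large constant. For Bernoulli arms, set $\eta=(\eps/(mKr))^{C'}$ and run \textit{OE} with $w=\eta/(2m)$ and $\alpha=\eta/(2rK)$. The listed vectors lie in $(0,1)^K$, so their laws have positive densities. For Gaussian arms, set $\eta=(\eps/(mr))^{C'}$ and apply Lem.~\ref{l:gauss} with $w=\eta/(2m)$ and accuracy $\eta/(2r)$.

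The laws of the tables of two models $\mu$ and $\mu'$ are within $rK\|\mu-\mu'\|_\infty$ in the first case, and within $\sqrt r\,\|\mu-\mu'\|$ in the second. The models of weight less than $w$ have total weight at most $\eta/2$. So $P^r_\rho$ is within $\eta$ of a mixture over the list, and we apply Lem.~\ref{l:fit} to fresh episodes. In both cases $b=O(\log m\cdot\log(1/\eta))$, so the error is at most $\eps$ when $C'$ is large enough. The probability of success is at least $0.7$.
\end{proof}

\section{Proofs of Section~\ref{s:lower}}\label{app:lower}

The first lemma is additive secret sharing, stated in terms of moments.

\begin{lemma}\label{l:hide}
Let $u_0,\dots,u_k$ be independent and uniform on $\{0,\dots,M-1\}$, and let $u=\sum_lu_l$. For every integer $s$ and every polynomial $p$ of degree at most $k$, $\E[p(u)\mid u\equiv s\ (\mathrm{mod}\ M)]=\E[p(u)]$. Consequently $\nu_s$ and $\nu$ have the same moments of order at most $2t$.
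\end{lemma}

\begin{lemma}\label{l:round}
Suppose that $x\in\R^D$ satisfies $q(x)\ge-1/W$ for all $q\in\cQ$. Then rounding $x$ to the nearest integer vector and reducing it modulo $N^2$ gives a solution of $\Psi$.
\end{lemma}

In the next three lemmas we assume that $\Psi$ has a solution $s$.

\begin{lemma}\label{l:few}
There is a distribution $\rho_s$ on at most $m_t$ of the models of Sec.~\ref{ss:construction} whose moments of order at most $t$ can be computed in time $W^{O(t)}$ without knowing $s$.
\end{lemma}

\begin{lemma}\label{l:sim}
Without knowing $s$, one can draw in time $W^{O(t)}$ a table whose law is within $5W^{-t-1}$ of $P^r_{\rho_s}$ in total variation.
\end{lemma}

For an arbitrary model $\mu$, write $\mu/\delta=(x,x',z)$ in the Bernoulli case and $\mu/\delta=(x,z)$ in the Gaussian case. Here $x,x'\in\R^D$ correspond to the arms of the variables, and $z\in\R^{\cQ}$ to the arms of the polynomials.

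\begin{lemma}\label{l:decode}
If $\TV(P^r_{\hrho},P^r_{\rho_s})\le\eps$, then some model in the support of $\hrho$ satisfies $q(x)\ge-1/W$ for all $q\in\cQ$.
\end{lemma}

\begin{proof}[Proof of Lem.~\ref{l:hide}]
Expand $p(u)$ into monomials in $u_0,\dots,u_k$. Each monomial has degree at most $k$, so it omits one of the $k+1$ variables. Given the other $k$ variables, $u$ is uniform modulo $M$. Hence each monomial is independent of the residue of $u$, which proves the identity. The coordinates of $x$ are independent under both $\nu$ and $\nu_s$, so the second claim follows with $k=2t$ and $M=N^2$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{l:round}]
Suppose that $\ell(x)$ is at distance $e>0$ from $V_\ell$. It lies either between two consecutive elements of $V_\ell$ or outside their range, and in both cases one of the polynomials in Eq.~\ref{e:quad} is at most $-e^2$. Hence $e\le W^{-1/2}\le1/(10N)$ for every form.

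Let $\bar x$ be the rounded vector and let $s$ be its residue. The forms $x_i$ show that $|x_i-\bar x_i|\le1/(10N)$ and that $s_i\in\{0,\dots,N-1\}$. For $\ell=x_i+Nx_j$, the integer $\ell(\bar x)$ is within $(N+2)/(10N)<1$ of $V_\ell$, so it belongs to $V_\ell$. Its residue is $s_i+Ns_j$, and therefore $(s_i,s_j)\in R_{ij}$.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{l:few}]
Consider Bernoulli arms. There are $m_t-1$ nonconstant monomials of degree at most $2t$ in $x$. By Carath\'eodory's theorem, some distribution on at most $m_t$ points of the support of $\nu_s$ gives them the same expectations as $\nu_s$. Let $\rho_s$ be the corresponding distribution of models. A monomial of degree at most $t$ in $\mu$ is a known polynomial of degree at most $2t$ in $x$. By Lem.~\ref{l:hide}, its expectation can be computed under $\nu$.

For Gaussian arms, draw $x$ from $\nu_s$ and draw the signs. The average over the signs of a monomial of degree at most $t$ in $\mu$ is zero if some $z_q$ has an odd exponent. Otherwise it is a known polynomial of degree at most $t$ in $x$, whose expectation can again be computed under $\nu$. We obtain $\rho_s$ by applying Carath\'eodory's theorem to the monomials of degree at most $t$ in $\mu$.

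In both cases there are $W^{O(t)}$ polynomials, each with $W^{O(t)}$ terms. The law $\nu$ is a product of explicit distributions on $\{0,\dots,H\}$, which gives the running time.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{l:sim}]
Index the $rK$ entries of a table by $j$, and let $\bar\mu_j$ be the mean of entry $j$ under a model $\mu$. We use the following fact. If $p$ is a density and $f\ge0$ satisfies $\|f-p\|_1\le e<1$, then $f/\|f\|_1$ is within $e$ of $p$ in total variation.

\textit{Bernoulli arms.} All the means are at most $\delta H^2$, so $2\sum_j\bar\mu_j\le2rK\delta H^2\le1/W$ by Eq.~\ref{e:param}. The probability that the set of entries equal to one is exactly $S$ is
\[
\sum_{S'\supseteq S}(-1)^{|S'|-|S|}\ \E_{\rho_s}\prod_{j\in S'}\bar\mu_j.
\]
Let $\tilde p(S)$ be the sum of the terms with $|S'|\le t$. This function vanishes when $|S|>t$, and by Lem.~\ref{l:few} it can be tabulated in time $W^{O(t)}$. Each $S'$ has $2^{|S'|}$ subsets, so
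\[
\|\tilde p-P^r_{\rho_s}\|_1\le\sum_{k>t}\E_{\rho_s}\Big(2\sum_j\bar\mu_j\Big)^k\le2W^{-t-1}.
\]
Taking the positive part of $\tilde p$ does not increase this error. We normalize it and sample from it.

\textit{Gaussian arms.} All the means are at most $\delta H$ in absolute value, so $\|\bar\mu\|\le1/W$. Let $\mathrm{He}_a$ be the multivariate Hermite polynomials, which are orthogonal under $P_0=\mathcal N(0,I_{rK})$ with squared norms $a!$. The density of a model with respect to $P_0$ is
\[
\lambda_\mu(y)=\exp\big(\langle\bar\mu,y\rangle-\|\bar\mu\|^2/2\big)=\sum_a\frac{\bar\mu^a}{a!}\,\mathrm{He}_a(y).
\]
Let $\lambda=\E_{\rho_s}\lambda_\mu$, and let $\tilde\lambda$ be its truncation to $|a|\le t$, which is computable by Lem.~\ref{l:few}. By orthogonality and Jensen's inequality,
\[
\|\lambda-\tilde\lambda\|_{L^2(P_0)}^2\le\sum_{k>t}\frac{\E_{\rho_s}\|\bar\mu\|^{2k}}{k!}\le2W^{-2t-2}.
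\]
Under the model $\mu$, $\ln\lambda_\mu$ is normal with mean $\|\bar\mu\|^2/2$ and variance $\|\bar\mu\|^2$. By convexity,
\[
\E_{P_0}(\lambda-2)_+\le\max_\mu\mathbb P_\mu(\lambda_\mu>2)\le e^{-W^2/8}\le W^{-t-1}.
\]
Let $f$ be $\tilde\lambda$ clipped to $[0,2]$. Clipping is $1$-Lipschitz, so $\|f-\lambda\|_{L^1(P_0)}\le3W^{-t-1}$. We draw $y$ from $P_0$ and accept it with probability $f(y)/2$. Each trial succeeds with probability at least $0.4$, so stopping after $W$ trials adds an error of at most $0.6^W\le W^{-t-1}$.

In both cases, sampling with finite precision adds at most $W^{-t-1}$ to the error. Further digits of a Gaussian reward are drawn when the estimator reads them.
\end{proof}

\begin{proof}[Proof of Lem.~\ref{l:decode}]
Call the sum of the absolute values of the coefficients of a polynomial its \textit{length}. By Eq.~\ref{e:quad}, each $q\in\cQ$ is a product $f_qg_q$ of two affine functions of length at most $2H$.

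\textit{Bernoulli arms.} Define
\[
F(\mu)=\sum_i(x_i-x_i')^2+\sum_{q\in\cQ}\big(z_q-f_q(x)g_q(x')\big)^2.
\]
This polynomial is nonnegative and vanishes on the support of $\rho_s$. It has total degree four, and degree at most two in each variable. Its length in $(x,x',z)$ is at most $4D+|\cQ|(1+4H^2)^2\le W$, so its length in $\mu$ is at most $W\delta^{-4}=W^9$.

A monomial $\prod_i\mu_i^{a_i}$ with all $a_i\le2$ is the probability that, for every $i$, the first $a_i$ pulls of arm $i$ return one. Since $r\ge2$, its expectations under $\hrho$ and $\rho_s$ differ by at most $\eps$. Hence $\E_{\hrho}F\le W^9\eps$, and some model in the support of $\hrho$ has $F\le W^{-10}$.

For this model, $\|x-x'\|_\infty\le W^{-5}$. Its means belong to $[0,1]$, so $z_q\ge0$ and $\|x\|_\infty\le W^2$. It follows that
\[
q(x)\ge f_q(x)g_q(x')-|f_q(x)|\,|g_q(x)-g_q(x')|\ge-W^{-5}-(2HW^2)(2HW^{-5})\ge-1/W.
\]

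\textit{Gaussian arms.} Define $F(\mu)=\sum_{q\in\cQ}(z_q^2-q(x))^2$. Again $F$ is nonnegative, vanishes on the support of $\rho_s$, has degree four, and has length at most $W^9$ in $\mu$. We only use the vector $Y$ of first pulls.

We first discard distant models. The event $\|Y\|_\infty>W$ has probability at most $2Ke^{-(W-1)^2/2}\le\eps$ under $\rho_s$, and hence at most $2\eps$ under $\hrho$. It has probability at least $1/2$ under any model with $\|\mu\|_\infty>W$, so such models have total weight at most $4\eps$ in $\hrho$. Let $\rho'$ be $\hrho$ conditioned on $\|\mu\|_\infty\le W$. The densities $p$ and $p'$ of $Y$ under $\rho_s$ and $\rho'$ then satisfy $\|p-p'\|_1\le10\eps$.

Replace every monomial $\mu^a$ of $F$ by $\mathrm{He}_a(Y)$. The resulting function $g$ satisfies $\E_\mu g(Y)=F(\mu)$. In one dimension,
\[
\E_\mu\mathrm{He}_k(Y)^2=\sum_{j=0}^k\binom kj^2j!\,\mu^{2(k-j)}\le(\mu^2+k)^k.
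\]
Hence $\E_\mu g^2\le W^{18}(W^2+4)^4\le2W^{26}$ whenever $\|\mu\|_\infty\le W$. By the Cauchy--Schwarz inequality,
\[
\E_{\rho'}F=\int g\,(p'-p)\le\Big(\int g^2(p+p')\Big)^{1/2}\|p-p'\|_1^{1/2}\le(40W^{26}\eps)^{1/2}\le W^{-6}.
\]
Some model in the support of $\rho'$ therefore has $F\le W^{-6}$, and it satisfies $q(x)\ge z_q^2-W^{-3}\ge-1/W$ for all $q$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:red}]
The sampler of Lem.~\ref{l:sim} is defined from $\Psi$ and $\nu$ alone, so it can be run whether or not $\Psi$ has a solution. Run the estimator on tables drawn from it, and stop the estimator if it exceeds $W^t$ episodes or time $T$. For every model in the output, round $x$, reduce it modulo $N^2$, and test whether the result solves $\Psi$. This takes time $(W^t+T)^{O(1)}$.

Suppose that $\Psi$ has a solution $s$. By Lem.~\ref{l:few}, $\rho_s$ is a valid instance for the estimator. By Lem.~\ref{l:sim}, the joint law of the simulated tables is within $5/W$ of the law of true tables from $\rho_s$. The output is thus $\eps$-accurate with probability at least $2/3-5/W\ge1/2$. In that case, Lems.~\ref{l:decode} and~\ref{l:round} show that a solution is found.
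\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:lower}]
We reduce from 3-colorability of a graph with $v$ vertices, for large $v$. Split the vertices into $D$ groups of at most $\lceil v/D\rceil$ vertices. The value of a variable encodes a coloring of its group, so $N=3^{\lceil v/D\rceil}$. A pair of values is allowed if it properly colors the union of the two groups. If some $R_{ij}$ is empty we reject. Otherwise $\Psi$ has a solution exactly when the graph is 3-colorable. Recall that $K/\eps\le W^{41}$, and that an estimator uses no more episodes than time steps.

\textit{(a) and (d).} Suppose that the estimator uses at most $(mK/\eps)^a$ episodes, where $a$ is a positive integer. Take $D=v$, $N=3$, $t=42a$, $m=m_t$ and $W=\max\{m,W_0\}$. Then $W$ is polynomial in $v$, and $(mK/\eps)^a\le W^{42a}=W^t$, so Thm.~\ref{t:red} applies. If $T$ is polynomial, we obtain a polynomial-time algorithm with one-sided error, and $\mathrm{NP}=\mathrm{RP}$. For (d), choose $b$ so that $(mK/\eps)^b\le\sqrt v$. The total time is then $2^{O(\sqrt v)}$, which contradicts rETH.

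\textit{(b).} Let $\Lambda\ge2$ be an integer constant to be chosen. Set $m_0=2^{\Lambda+2}$ and $c=1/(200(\Lambda+2))$. Given $m\ge m_0$, take
\[
t=\lfloor\log m/(\Lambda+2)\rfloor,\qquad D=\Lambda t,\qquad W=W_0.
\]
Then $m_t\le2^{D+2t}\le m$, and $W=\Theta(N^{15})$ because $m$ and $r$ are fixed. Since $\log m\le2(\Lambda+2)t$, the estimator runs in time $O(W^{41c\log m})=O(W^{t/2})$, which is at most $W^t$ for large $v$. Building $\Psi$ takes time $N^2\poly(v)$. By Thm.~\ref{t:red}, we then decide 3-colorability in additional time
\[
O(W^{Ct})=O(N^{15Ct})=O(3^{15Cv/\Lambda}).
\]
For $\Lambda$ large enough in terms of $C$ and $c_0$, the total is $O(2^{c_0v})$, a contradiction.

\textit{(c).} Take $D=v$, $N=3$, $t=\lceil v^{1/3}\rceil$ and $m=W=v^{4t}$. For large $v$ we have $K\le v^3$, $m_t\le(K+1)^t\le m$ and $W\ge W_0$. Moreover $\log\log m\ge\frac13\log v$, so $\log m/\log\log m\le12t$. With $c=1/504$, the estimator runs in time at most $W^{42\cdot12ct}=W^t$. Thm.~\ref{t:red} gives a total time $W^{O(t)}=2^{O(v^{2/3}\log v)}$, which contradicts rETH.
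\end{proof}

\rem{size of the list} Lem.~\ref{l:hide} also shows that, for fixed $r$, the exponent in the size of the list of Thm.~\ref{t:list} is optimal up to a constant, whatever the computational budget. Take $D=\lfloor\log m/\log(r+1)\rfloor$ Bernoulli arms with means $x_i/((r+1)M)$. Here the $x_i$ are independent, each a sum of $r+1$ uniform variables conditioned on $x_i\equiv s_i\pmod M$. Each of the $M^D$ choices of $s$ gives at most $m$ models, one of which has weight at least $1/m$, and all the choices give the same law of tables. For $\alpha=1/(3(r+1)M)$, a vector approximates models from at most one choice of $s$. Any list with the guarantee of Thm.~\ref{t:list} for $w=1/m$ thus has expected size at least $0.9M^D$, which is $(1/\alpha)^{\Omega(\log m)}$ for large $M$.

\section{Related Work}\label{app:related}

\noindent\textbf{Latent bandits.} \citet{kwon} study the setting of \citet{azar} without linear independence, with episodes of $n$ steps. They find a near-optimal policy from $\poly(K)+\poly(m,n)^{\min(m,n)}$ episodes, by planning with a set of models that matches the estimated moments. Our results concern the cost of computing such a set. \citet{rss} show that identifying an arbitrary mixture needs $2m-1$ observations per sample, which is one reason for asking only for an equivalent set of models in Def.~\ref{d:est}.

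\medskip\noindent\textbf{Algorithms that return a mixture.} The closest work to Sec.~\ref{s:upper} is \citet{dk20}. The plan of deriving a list of candidate means from a low-rank moment matrix, and then fitting weights by maximum likelihood, is theirs. They build the list by covering the near-zero set of a space of polynomials. We build it from the sign-rank bound of \citet{forster} and a counting argument of the kind used by \citet{hl}. For mixtures of binary product distributions, the algorithms of \citet{fos} and \citet{cm} have exponents polynomial in $m$, and \citet{gordon} identify the components under a separation condition. \citet{hecheng} give a proper estimator of Gaussian location mixtures that runs in polynomial time for every fixed $m$. Thm.~\ref{t:lower}(a) shows that, unless $\mathrm{NP}=\mathrm{RP}$, no such result holds with a polynomial dependence on $m$.

\medskip\noindent\textbf{Density estimation.} If the output need not be a mixture, the Gaussian problem can be solved in polynomial time when the means lie in a ball of radius $O(\sqrt{\log m})$ \citep{dk24}. See \citet{dodao} for recent work on polynomial-time density estimation for Gaussian location mixtures. Our lower bounds do not apply to unrestricted density estimates. They show that such an estimate cannot always be converted efficiently into a set of models.

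\medskip\noindent\textbf{Hardness results.} The statistical query and cryptographic lower bounds of \citet{dks} and \citet{bruna} rely on highly non-spherical components. The hardness results of \citet{td} for maximum likelihood, and of \citet{arora} for nonnegative matrix factorization, concern worst-case inputs. They do not address a learner that draws samples from a true mixture. The observation that the form of the output can make learning NP-hard goes back to \citet{pv}. Making a witness locally simulatable by secret sharing is a standard idea in cryptography \citep[e.g.,][]{isw}. \citet{bg} use simulatable encodings to prove the hardness of the quantum marginal problem, which is the closest precedent we know for Sec.~\ref{s:lower}, and \citet{hirahara} uses secret sharing for hardness of learning. In our construction the shares of a variable are added into a single real number, and the constraints become quadratic inequalities. This keeps the number of Bernoulli models independent of the domain size and gives the tight exponent.

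\end{document}
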